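# Lift, Then Project: A Simpler Proof for Private Minimum Spanning Trees in Euclidean Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Epasto, Das and Fan (2026) showed that, under $\rho$-dist privacy, a minimum spanning tree of a Euclidean graph can be approximated within a factor $1+O(\eta)$ and an additive error $\tilde O(\rho/(\varepsilon\eta^2))$ per edge, in any dimension. We give a simpler, self-contained proof for the full range of parameters. Each point is lifted to a random height in a new direction of its own, and the lifted points are multiplied by a Gaussian matrix. Utility follows from Pythagoras' theorem and one Gaussian estimate, and privacy from one substitution in an integral. The same construction improves $\eta^{-2}$ to $\eta^{-3/2}$. We also give short proofs of the two accompanying lower bounds.

## 1 INTRODUCTION

Similarity graphs are often built from embeddings of personal data, with one point per person and distances as edge weights. A *minimum spanning tree (MST)* of such a graph is the starting point of several clustering methods, but publishing it can reveal where individual points lie. *Differential privacy* (Dwork et al., 2006) limits this leakage.

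**Definition 1.** *A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if, for all neighboring inputs $X,X'$ and every set $S$ of outputs,*
$$\Pr[\mathcal A(X)\in S]\le e^\varepsilon\Pr[\mathcal A(X')\in S]+\delta .$$

Perturbing the edge weights gives an error that grows with the degree, and perturbing the coordinates gives one that grows with the dimension. The main theorem of Zou et al. (2026) avoids both. Their proof projects the data and then perturbs the projection, so it must control two sources of error. We perturb first, using a single random number per point. Its effect on every distance is known exactly, and only the projection remains to be analyzed.

### 1.1 Related Works

Private MSTs in general graphs were studied by Sealfon (2016), Hladík and Tětek (2024), Pagh et al. (2025) and Imola et al. (2026), among others. For the dimension-free Euclidean bound, the only earlier proof we know is that of Zou et al. (2026).

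Adding noise to a random projection is an older idea. Feyisetan and Kasiviswanathan (2021) use it under metric privacy. Kenthapadi et al. (2012) use it with Gaussian noise, and observe that the noise shifts all squared distances by the same amount in expectation. Blocki et al. (2012) show that a Gaussian projection can itself be private. Building on this, Sheffet (2015) appends a multiple of the identity matrix to the data before projecting.

Our algorithm is Sheffet's padding with random diagonal entries. In coordinates it is still a projection plus noise, and our contribution is the choice of noise. Constant entries would give Gaussian noise, whose usual calibration decays only as $\varepsilon^{-1/2}$ for large $\varepsilon$. Random entries give the required $\varepsilon^{-1}$ for all $\varepsilon$. Two classical ideas lie behind this choice. Mixing Gaussians over an exponential variance produces Laplace-like tails (Andrews and Mallows, 1974). A shift of a Gaussian can be absorbed by increasing its variance, as in the Harnack inequality for the heat equation (Li and Yau, 1986). No result from these papers is assumed below.

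### 1.2 Problem Setting

Fix $n\ge2$, $\rho>0$ and a public connected graph $([n],E)$. For a weighted graph $G=([n],E,w)$, we write $\mathrm{Cost}_G(T)=w(T)=\sum_{e\in T}w_e$. The norm $\|\cdot\|$ is Euclidean.

**Euclidean graphs.** A dataset $X=(x_1,\dots,x_n)$ of points in $\mathbb R^d$ defines the weights $w_{ij}=\|x_i-x_j\|$.

**Definition 2** ($\rho$-dist privacy; Epasto et al., 2023). *Two datasets are neighboring if they differ in only one point, which moves by at most $\rho$.*

**General graphs.** The next notion is used only in the lower bound of Appendix A.

**Definition 3** ($\rho$-node privacy; Zou et al., 2026). *Two weightings of $E$ are neighboring if they differ only on the edges at one vertex, by at most $\rho$ on each.*

### 1.3 Our Results

Our main result is a new proof of the following theorem.

**Theorem 4** (Informal version of Theorems 8 and 9). *Let $\varepsilon>0$, $0<\delta<1$ and $0<\eta\le1/2$. There is an $(\varepsilon,\delta)$-$\rho$-dist DP algorithm that, on any Euclidean graph $G$ with minimum spanning tree $T$, returns with probability $1-1/\mathrm{poly}(n)$ a spanning tree $\widetilde T$ satisfying*
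$$\mathrm{Cost}_G(\widetilde T)\le(1+4\eta)\,\mathrm{Cost}_G(T)+O\!\left(\frac{n\rho}{\varepsilon}\Big(\frac{\log n}{\eta^2}+\log\frac1\delta\Big)\right).$$

This implies Theorem 5 of Zou et al. (2026), with the quantitative bound of their Theorem 13 and without its restriction $\delta<n^{-4}$. For a constant $\eta>1/2$, run the algorithm with $\eta=1/2$.

The whole proof is in Sections 2.1 and 2.2. The original argument is not long, and the saving lies mainly in the tools that are no longer needed:

| | Zou et al. (2026) | This paper |
|---|---|---|
| Privacy | Johnson–Lindenstrauss (JL) lemma, conversion from $\ell_2$ to $\ell_1$, Laplace mechanism, group privacy, coupling lemma | JL lemma, one substitution, averaging |
| Utility | JL lemma, tail bound for vectors of Laplace noise, combination of the two errors | JL lemma applied to the lifted points |
| JL lemma | cited | proved in a few lines |

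Section 2.3 improves $\eta^{-2}$ to $\eta^{-3/2}$ for the same algorithm, and shows that other norm preserving projections can still be used.

We also reprove the two lower bounds that accompany the main theorem. The first shows that linear additive error is necessary. The original proof uses kissing numbers in dimension $O(\log n)$, while ours takes place on a line.

**Theorem 5** (Informal version of Theorem 12). *For $\delta\le1/2$, every $(\varepsilon,\delta)$-$\rho$-dist DP algorithm has additive error $\Omega(\rho n/e^\varepsilon)$, even when $d=1$ and any constant multiplicative error is allowed.*

The second separates general graphs from Euclidean ones. The original proof invokes a fingerprinting theorem for beta priors, while ours uses only moments of random signs.

**Theorem 6** (Informal version of Theorem 13). *For $\varepsilon\le1$ and $\delta=O(1/\sqrt n)$, every algorithm that is $(\varepsilon,\delta)$-DP under $\rho$-node privacy has additive error $\Omega(\rho n^{1.5})$.*

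## 2 PRIVATE MST IN EUCLIDEAN GRAPHS

### 2.1 Warm up: Gaussian projections preserve length

We need one concentration bound, the Gaussian form of the JL lemma (Johnson and Lindenstrauss, 1984; Indyk and Motwani, 1998). The proof below is the usual Chernoff argument, written as a dilation.

**Lemma 7.** *Let $\Pi$ be an $r\times m$ matrix with independent $\mathcal N(0,1/r)$ entries. For every $u\in\mathbb R^m$ and $t>0$,*
$$\Pr\Big[\,\big|\|\Pi u\|-\|u\|\big|>t\|u\|\,\Big]\le e^{-rt^2/2}.$$

*Proof.* We may assume $\|u\|=1$, so that $g=\Pi u$ has density $\varphi(z)\propto e^{-r\|z\|^2/2}$. Take either $\lambda=1+t$ and $S=\{\|z\|>1\}$, or (if $t<1$) $\lambda=1-t$ and $S=\{\|z\|<1\}$. In both cases $(\lambda^2-1)\|z\|^2\ge\lambda^2-1$ on $S$. Using $\lambda\le e^{\lambda-1}$,
$$\Pr[g\in\lambda S]=\int_S\lambda^r\varphi(\lambda z)\,dz\le e^{r(\lambda-1)-r(\lambda^2-1)/2}\Pr[g\in S]=e^{-rt^2/2}\Pr[g\in S].$$
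The two sets $S$ are disjoint, so adding the two bounds proves the lemma. □

### 2.2 Privatization by lifting and projecting

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. All random choices in the algorithm are independent.

> **Algorithm 1: Lift, Then Project**
>
> **Input:** A dataset $X$, the edge set $E$, and parameters $\varepsilon,\rho>0$, $\ \delta,\beta\in(0,1)$, $\ \eta\in(0,1/2]$.
>
> **Output:** A spanning tree $\widetilde T\subseteq E$.
>
> 1. Set $r=\lceil 2\eta^{-2}\ln(n^2/\beta)+2\ln(1/\delta)\rceil$ and $\sigma=3r\rho/\varepsilon$.
> 2. *Lift.* For each $i$, draw $v_i\ge1$ with $\Pr[v_i>1+t]=e^{-rt/2}$ for $t\ge0$. Set $u_i=(x_i,\ \sigma\sqrt{v_i}\,e_i)\in\mathbb R^{d+n}$.
> 3. *Project.* Draw an $r\times(d+n)$ matrix $\Pi$ with $\mathcal N(0,1/r)$ entries. Set $y_i=\Pi u_i$.
> 4. Return an MST $\widetilde T$ for the weights $\tilde w_{ij}=\|y_i-y_j\|$, breaking ties by a fixed rule.

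**Theorem 8.** *Algorithm 1 is $(\varepsilon,\delta)$-DP under $\rho$-dist privacy.*

*Proof.* Write $\Pi=[\,A\mid z_1\cdots z_n\,]$, so that $y_j=Ax_j+\sigma\sqrt{v_j}\,z_j$. The vectors $\sqrt{v_j}\,z_j$ are independent of each other and of $A$. Given $v_j=v$, such a vector is $\mathcal N(0,\frac vrI_r)$, so its unconditional density is
$$\nu(y)\ \propto\ \int_1^\infty\exp\left(-\frac r2\Big[\,v+\ln v+\frac{\|y\|^2}{v}\,\Big]\right)dv .$$
Let $a\in\mathbb R^r$ and $b=\|a\|$. Replacing $(v,y)$ by $(v+b,\,y+a)$ increases each of the three terms in the bracket by at most $b$. For the second term this holds because $v\ge1$. For the third it follows from the Cauchy–Schwarz inequality $(\|y\|+b)^2\le(v+b)(\|y\|^2/v+b)$. Since $v+b$ ranges over a subset of $[1,\infty)$, we obtain
$$\nu(y)\le e^{3r\|a\|/2}\,\nu(y+a).\tag{1}$$

Now let $X,X'$ be neighbors that differ at index $i$. Given $A$, the joint density of $y_1,\dots,y_n$ is proportional to $\prod_j\nu((y_j-Ax_j)/\sigma)$. Passing from $X$ to $X'$ shifts the argument of one factor by $a=A(x_i-x_i')/\sigma$. If $\|A(x_i-x_i')\|\le2\rho$, then $3r\|a\|/2\le\varepsilon$. As the output is a function of $y_1,\dots,y_n$, inequality (1) then gives, for every set $S$ of trees,
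$$\Pr[\widetilde T(X)\in S\mid A]\le e^\varepsilon\Pr[\widetilde T(X')\in S\mid A].$$
By Lemma 7 with $t=1$, the remaining matrices $A$ have probability at most $e^{-r/2}\le\delta$. Averaging over $A$ completes the proof. □

**Theorem 9.** *Let $T$ be an MST of the Euclidean graph $G$ of $X$. With probability at least $1-\beta$,*
$$\mathrm{Cost}_G(\widetilde T)\le(1+4\eta)\,\mathrm{Cost}_G(T)+6\sigma(n-1).$$

*Proof.* Consider the $n+\binom n2\le n^2$ conditions
$$v_i\le1+\eta^2,\qquad(1-\eta)\|u_i-u_j\|\le\tilde w_{ij}\le(1+\eta)\|u_i-u_j\|.\tag{2}$$
By the definition of $v_i$ and Lemma 7, each fails with probability at most $e^{-r\eta^2/2}\le\beta/n^2$. Suppose that all of them hold. By Pythagoras' theorem,
$$\|u_i-u_j\|^2=w_{ij}^2+\sigma^2(v_i+v_j),\tag{3}$$
so $w_{ij}\le\|u_i-u_j\|\le w_{ij}+2\sigma$. Since $\widetilde T$ is an MST for $\tilde w$,
$$(1-\eta)\,w(\widetilde T)\le\tilde w(\widetilde T)\le\tilde w(T)\le(1+\eta)\big(w(T)+2\sigma(n-1)\big).$$
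Divide by $1-\eta$ and use $\frac{1+\eta}{1-\eta}\le1+4\eta\le3$. □

Substituting $\sigma=3r\rho/\varepsilon$ and $\beta=1/\mathrm{poly}(n)$ proves Theorem 4. Nothing after this point is needed for the main theorem.

### 2.3 Improved utility and other projections

By (3), lifting adds almost the same amount to every squared distance. Adding exactly the same amount would not change the MST, so most of the additive error cancels.

**Corollary 10.** *In Theorem 9, the term $6\sigma(n-1)$ can be replaced by*
$$7\sqrt\eta\,\sigma(n-1)=O\!\left(\frac{n\rho}{\varepsilon}\Big(\frac{\log(n/\beta)}{\eta^{3/2}}+\log\frac1\delta\Big)\right).$$

*Proof.* Assume (2). Put $\kappa=\frac{1+\eta}{1-\eta}$ and $\hat w_e^2=\tilde w_e^2/(1-\eta)^2-2\sigma^2$. By (2) and (3),
$$w_e^2\le\hat w_e^2\le\kappa^2w_e^2+2\sigma^2(\kappa^2-1+\kappa^2\eta^2)\le\kappa^2w_e^2+41\eta\sigma^2,$$
where we used $\kappa^2-1\le16\eta$ and $\kappa^2\eta^2\le4.5\eta$. Hence $w_e\le\hat w_e\le\kappa w_e+7\sqrt\eta\,\sigma$. The weights $\hat w$ and $\tilde w$ order the edges identically, so $\widetilde T$ is also an MST for $\hat w$. Therefore
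$$w(\widetilde T)\le\hat w(\widetilde T)\le\hat w(T)\le\kappa\,w(T)+7\sqrt\eta\,\sigma(n-1).\qquad\square$$

**Remark 11.** Zou et al. (2026) allow other norm preserving projections, such as sparse ones, and this freedom is retained. Let $r$ be at least the value in Step 1, with $\sigma=3r\rho/\varepsilon$. Replace the block $A$ by any independent random $r\times d$ matrix that preserves the length of each fixed vector within a factor $1\pm\eta$, except with probability $\min\{\delta,\beta/n^2\}$.

In the proof of Theorem 8, this assumption takes the place of Lemma 7. For utility, Lemma 7 and the definition of $v_i$ give $\|\sqrt{v_i}\,z_i\|\le2$ for all $i$, except with probability $\beta$. So with probability at least $1-2\beta$, every edge satisfies $|\tilde w_e-w_e|\le\eta w_e+4\sigma$. Comparing the two trees as before gives the bound of Theorem 9 with $16$ in place of $6$.

## 3 LOWER BOUND FOR EUCLIDEAN GRAPHS

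We use a reconstruction argument in the style of Sealfon (2016). In a cheap tree most points lie next to their parents, which reveals where they are.

**Theorem 12.** *Let $E$ be complete, and let $\mathcal A$ be an $(\varepsilon,\delta)$-$\rho$-dist DP algorithm that outputs a spanning tree. There is a dataset $X\in\{0,\rho\}^n$ on the real line whose graph $G$ has an MST of cost at most $\rho$, while*
$$\mathbb E\big[\mathrm{Cost}_G(\mathcal A(X))\big]\ge\frac{1-\delta}{1+e^\varepsilon}\,\rho\,(n-1).$$

*Proof.* Every $X\in\{0,\rho\}^n$ has a spanning tree with at most one edge of nonzero length. Draw $X$ uniformly, and root all trees at vertex $1$. Fix $j\ne1$ and condition on all points other than $x_j$. Let $P_0$ and $P_\rho$ be the output distributions for $x_j=0$ and $x_j=\rho$. Let $S$ be the set of trees in which the parent of $j$ lies at $0$.

The edge from $j$ to its parent has length $\rho$ with probability $q=\frac12\big(P_\rho(S)+P_0(S^c)\big)$. By privacy,
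$$1-q=\tfrac12\big(P_0(S)+P_\rho(S^c)\big)\le e^\varepsilon q+\delta,$$
so $q\ge(1-\delta)/(1+e^\varepsilon)$. Summing over $j$ proves the bound on average over $X$, and hence for some $X$. □

For fixed $\varepsilon$ and $\eta$, for $\delta\le1/2$ and for large $n$, the expected cost therefore exceeds $1+\eta$ times the optimum by $\Omega(\rho n/e^\varepsilon)$. This recovers Theorem 16 of Zou et al. (2026).

## References

Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. *Journal of the Royal Statistical Society, Series B*, 36(1):99–102.

Bafna, M. and Ullman, J. (2017). The price of selection in differential privacy. arXiv:1702.02970.

Blocki, J., Blum, A., Datta, A., and Sheffet, O. (2012). The Johnson-Lindenstrauss transform itself preserves differential privacy. In *FOCS*. arXiv:1204.2136.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In *TCC*, pages 265–284.

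Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. (2015). Robust traceability from trace amounts. In *FOCS*.

Epasto, A., Mirrokni, V., Narayanan, S., and Zhong, P. (2023). $k$-means clustering with distance-based privacy. In *NeurIPS*.

Feyisetan, O. and Kasiviswanathan, S. (2021). Private release of text embedding vectors. In *First Workshop on Trustworthy Natural Language Processing*, pages 15–27.

Hladík, R. and Tětek, J. (2024). Near-universally-optimal differentially private minimum spanning trees. arXiv:2404.15035.

Imola, J., Pagh, R., and Retschmeier, L. (2026). Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877.

Indyk, P. and Motwani, R. (1998). Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*.

Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206.

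Kenthapadi, K., Korolova, A., Mironov, I., and Mishra, N. (2012). Privacy via the Johnson-Lindenstrauss transform. arXiv:1204.2606.

Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Mathematica*, 156:153–201.

Pagh, R., Retschmeier, L., Wu, H., and Zhang, H. (2025). Optimal bounds for private minimum spanning trees via input perturbation. *Proceedings of the ACM on Management of Data*, 3(2):1–26.

Sealfon, A. (2016). Shortest paths and distances with differential privacy. In *PODS*, pages 29–41.

Sheffet, O. (2015). Private approximations of the 2nd-moment matrix using existing techniques in linear regression. arXiv:1507.00056.

Steinke, T. and Ullman, J. (2017). Tight lower bounds for differentially private selection. In *FOCS*, pages 552–563.

Zou, Z., Epasto, A., Das, R., and Fan, C. (2026). Differentially private minimum spanning tree and clustering in Euclidean graphs. In *AISTATS*, PMLR 300.

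## A Hardness for General Graphs Under $\rho$-Node Privacy

Like Pagh et al. (2025) and Zou et al. (2026), we encode a selection problem in the edge weights, and like the latter we place it at a single vertex. We analyze it directly with the inner product attack of Dwork et al. (2015). The data are uniform signs, as in Bafna and Ullman (2017), and the attack is evaluated in expectation, as in Steinke and Ullman (2017).

**Theorem 13.** *Let $0<\varepsilon\le1$ and $k=\lfloor(n-1)/2\rfloor$, and suppose that $\alpha:=\varepsilon+\delta\sqrt k\le\sqrt k/8$. For every spanning tree algorithm that is $(\varepsilon,\delta)$-DP under $\rho$-node privacy, there is a positively weighted $n$-vertex graph on which its expected cost exceeds the optimum by at least $\rho k^{1.5}/(35\alpha)$.*

The bound is $\Omega(\rho n^{1.5})$ for $\delta=O(1/\sqrt n)$, which is Theorem 4 of Zou et al. (2026). It is $\Omega(\rho n^{1.5}/\varepsilon)$ for $\delta=O(\varepsilon/\sqrt n)$.

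*Proof.* Take $k$ triangles $\{c,a_j,b_j\}$ that share only the vertex $c$. If $n$ is even, add a pendant edge of weight $\rho$. Let $s=\lfloor k/(64\alpha^2)\rfloor\ge1$. For $x\in[-s,s]^k$, define $G(x)$ by
$$w(a_jb_j)=\rho,\qquad w(ca_j)=\rho(s+1-x_j),\qquad w(cb_j)=\rho(s+1+x_j).$$
A spanning tree omits exactly one edge from each triangle. Put $\theta_j=1$ if the output tree omits $cb_j$, and $\theta_j=-1$ otherwise. The omitted edge weighs at most $\rho(s+1+\theta_jx_j)$, whereas an MST omits one of weight $\rho(s+1+|x_j|)$. So the excess cost is at least
$$\rho\big(\|x\|_1-\langle\theta,x\rangle\big).\tag{4}$$

Let $x=\xi_1+\dots+\xi_s$, where the $\xi_t$ are independent and uniform in $\{\pm1\}^k$. We have $\mathbb Ex_j^2=s$ and $\mathbb Ex_j^4\le3s^2$, so Hölder's inequality gives
$$\mathbb E|x_j|\ge(\mathbb Ex_j^2)^{3/2}/(\mathbb Ex_j^4)^{1/2}\ge\sqrt{s/3}.$$

Next fix $t$, and let $\theta'$ be the sign vector produced on $G(x-\xi_t)$, which is a neighbor of $G(x)$. Put $U=\langle\theta,\xi_t\rangle$ and $U'=\langle\theta',\xi_t\rangle$. Since $\theta'$ is independent of $\xi_t$, the variable $U'$ is a sum of $k$ independent uniform signs. Its positive and negative parts thus satisfy $\mathbb EU'_+=\mathbb EU'_-\le\sqrt k/2$.

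Given $\xi_1,\dots,\xi_s$, integrating Definition 1 over level sets shows that $\mathbb Ef(\theta)\le e^\varepsilon\,\mathbb Ef(\theta')+\delta k$ for every $f$ with values in $[0,k]$. The same holds with $\theta$ and $\theta'$ exchanged. Apply this to $f=\langle\cdot,\xi_t\rangle_\pm$ and average over the $\xi$'s to get
$$\mathbb EU\le e^\varepsilon\,\mathbb EU'_+-e^{-\varepsilon}\,\mathbb EU'_-+2\delta k\le\sqrt k\,\sinh\varepsilon+2\delta k\le2\alpha\sqrt k .$$
Summing over $t$ gives $\mathbb E\langle\theta,x\rangle\le2s\alpha\sqrt k\le k\sqrt s/4$. Since $s\ge k/(128\alpha^2)$, the expectation of (4) is at least
$$\rho k\sqrt s\left(\frac1{\sqrt3}-\frac14\right)\ge\frac{\rho k^{1.5}}{35\alpha}.$$
Some value of $x$ attains this bound. □
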